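# MINIMAL ORDER OF MODEL REFERENCE ADAPTIVE CONTROL. TIME-INVARIANT PLANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how many states an adaptive controller needs to track every bounded reference asymptotically. The plants are linear, time-invariant and disturbance-free. The controller is Lipschitz uniformly in time and has bounded state, and the state of the reference model is available and not counted. On any open set of minimum-phase SISO plants with $n$ poles and $m$ zeros, at least $n+2m+1$ states are shown to be necessary. Hence the classical assumption of a bound on the plant order cannot be removed for such controllers. Conversely, a smooth time-invariant controller with at most four more states works for all these plants and all initial conditions, without excitation, parameter bounds or the sign of the high-frequency gain. For plants without pole-zero cancellations, time-varying probing controllers give exponential convergence with $n+2m+3$ states, and attain exactly $n+2m+1$ if the relative degree is one or the plants are stable. Good transients and robustness to noise are not claimed.

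## 1. Introduction

The standard plant of model reference adaptive control is

$$R(p)y=bZ(p)u,\tag{1.1}$$

where $p=d/dt$, the polynomials $R,Z$ are monic of degrees $n>m$, $Z$ is Hurwitz, and $b\ne0$. The $n+m+1$ coefficients are unknown, and $\rho=n-m$ is the relative degree. The desired behavior is given by a known model

$$\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\qquad y_{ref}=C_{ref}x_{ref},\tag{1.2}$$

with Hurwitz $A_{ref}$ and a bounded piecewise continuous reference $r$. An adaptive controller of order $N$ is a system

$$\dot z=f(t,z,y,\omega),\quad u=g(t,z,y,\omega),\quad z\in\mathbb R^N,\quad \omega=(x_{ref},r).\tag{1.3}$$

It has to drive $\varepsilon=y-y_{ref}$ to zero and keep all signals bounded.

For $\rho=1$ and known sign of $b$, the classical solution has order $4n-2$ [2, 3]. For higher relative degree, the augmented error [4] and high-order tuners [5] require additional filters. The standard tuning functions design has order $3n+m+2$ [6]. Glushchenko, Lastochkin and Petrov [1] single out the growth of complexity with $\rho$ as a drawback of such schemes. Their law avoids this growth, needs no sign of $b$, and converges exponentially under finite excitation, but its order is quadratic in $n$.

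This raises the question of which part of the complexity is unavoidable. In particular, how many states must be paid for a high relative degree, for an unknown sign, and for exponential convergence?

Much is known for stabilization. The sign of $b$ is not needed [7]. The order of a linear stabilizer is sufficient prior information [8], and related necessary conditions are given in [9]. For $\rho\le2$, three states suffice whatever $n$ is [10].

For tracking, internal model theorems [11, 12] and the nonexistence theorem of [13] concern signals generated by an exosystem. For $\rho=1$, arbitrary references can be tracked exactly without knowing $n$ by discontinuous feedback [14] or unbounded gains [15]. Recent work characterizes the data needed for adaptation [16] and bounds the number of filters in a class of predictors [17]. No matching bounds on the order of a general controller (1.3) appear to be available.

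The following results are proved here for the regular controllers of Definition 1.

1) Tracking on any open set of plants (1.1) requires $N\ge n+2m+1$.
2) A $C^\infty$ time-invariant controller of order $n+2m+1+\min\{\rho,4\}$ tracks globally for all plants (1.1).
3) For coprime $R,Z$, a time-varying controller of order $n+2m+3$ makes the tracking and parameter errors converge exponentially for every bounded reference.
4) For coprime $R,Z$, the minimal order is exactly $n+2m+1$ if $\rho=1$ or if the plants are stable.

Thus the relative degree and the unknown sign together cost at most four states. For fixed $n$, the minimal order is $3n-2\rho+O(1)$, whose leading term *decreases* with the relative degree.

Several ingredients are borrowed. Search through a dense list of stabilizers comes from [8, 18], and a search that slows down near its target is analyzed in [19]. Space-filling curves are used in global optimization [20]. The periodic stabilizer below is a smooth variant of generalized sampled-data hold [21]. Estimating Markov parameters by short probes follows Miller [22], and the feedback of oscillating sign in the last proof is in the spirit of [7].

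Section 2 states the results for general families and applies them to state and output feedback. Section 3 compares orders numerically. Two definitions and one known lemma are used throughout.

**Definition 1.** *The controller (1.3) is regular on an open set $O\subset\mathbb R^N$ if, on every compact set of points $(z,y,\omega)$ with $z\in O$, the functions $f,g$ are bounded and Lipschitz uniformly over all sufficiently large $t$.*

Smooth time-invariant and periodic controllers are regular on $\mathbb R^N$. The law of [1], which divides by its scalar regressor $\Omega$, is regular on $\{\Omega>0\}$.

**Definition 2.** *A regular controller tracks on a set of plants if, for every such plant and every bounded $r$, at least one closed-loop solution exists on $[0,\infty)$, has $\varepsilon\to0$, and has $z$ ultimately in a compact subset of $O$. It tracks globally if the solutions from all initial states have these properties and are bounded.*

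**Lemma** [23]. *For every $d\ge1$ there are $c_d\ge1$ and a map $P$ of $[0,1]$ onto the closed unit ball of $\mathbb R^d$ with $P(0)=0$ and $|P(s)-P(s')|\le c_d|s-s'|^{1/d}$.*

The usual statement is for a cube. Prepending a segment and retracting onto the ball gives this form.

## 2. Main result

Consider a family of possibly multivariable plants

$$\dot x=A_\theta x+B_\theta u,\qquad y=C_\theta x,\qquad\theta\in\Theta,\tag{2.1}$$

where $\Theta\subset\mathbb R^d$ is open and $d\ge1$.

**Assumption 1.** *Every plant is stabilizable and detectable.*

**Assumption 2** (matching). *There is a filter*

$$\dot\zeta=F(\theta)\zeta+G(\theta)\omega,\qquad u^*=H(\theta)\zeta+K(\theta)\omega,\qquad\zeta\in\mathbb R^m,\tag{2.2}$$

*with matrices smooth in $\theta$ and $F(\theta)$ Hurwitz, such that some linear function $x^*$ of $(x_{ref},\zeta)$ always satisfies $\dot x^*=A_\theta x^*+B_\theta u^*$ and $C_\theta x^*=y_{ref}$.*

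Let $W_\theta$ be the transfer matrix from $r$ to $u^*$. The next assumption excludes redundancy and is needed only for the lower bound.

**Assumption 3.** *There is $\theta_0\in\Theta$ such that:*

a) *for $\theta$ near $\theta_0$, the matrix $\begin{bmatrix}pI-A_\theta&-B_\theta\\C_\theta&0\end{bmatrix}$ has full column rank for all imaginary $p$;*

b) *the $d$ derivatives $\partial W_\theta/\partial\theta_i$ at $\theta_0$ are linearly independent over $\mathbb R$;*

c) *at $\theta_0$, the state $(x_{ref},\zeta)$ is controllable from $r$, and $(H,F)$ is observable.*

**Theorem 1.** *Under Assumptions 1–3, every regular controller that tracks on $\Theta$ has order $N\ge d+m$.*

The proofs of Theorems 1–3 and Proposition 1 are given in the Appendix.

For the upper bound, a *list of order $\ell$* will mean a countable set of compensators

$$\dot w=\mu\Lambda w+\alpha y,\qquad u=\beta w+\kappa y,\qquad w\in\mathbb R^\ell,\quad\mu\ge1,\tag{2.3}$$

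with a common Hurwitz $\Lambda$, such that each plant is exponentially stabilized by one of them. The list is *constant* if all coefficients are constant. It is *periodic* if $\alpha,\beta$ are smooth $2\pi$-periodic functions of time.

**Proposition 1.** *Under Assumption 1 there is a periodic list of order one. If the realizations (2.1) are minimal and smooth in $\theta$, a periodic stabilizer of order one can be chosen smooth in $\theta$.*

The proposed controller is driven by a nondecreasing scalar $s$. Its $j$-th stage is the interval $6j\le s\le6j+6$, $j\ge1$. It is built from the following objects.

- Triples $(q_j,a_j,\text{compensator}_j)$ enumerate all rational centers and radii with closed ball $\mathcal B(q_j,2a_j)\subset\Theta$, together with all members of the list. Each triple occurs infinitely often.
- $F_j,G_j,H_j,K_j$ are smooth, compactly supported on $\mathbb R^d$, and equal to $F,G,H,K$ on $\mathcal B(q_j,2a_j)$.
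- The continuous path $h(s)$ equals $q_j$ on $[6j+2,6j+4]$ and $q_j+a_jP(s-6j-4)$ on $[6j+4,6j+5]$. It is linear in the gaps and constant for $s\le8$.
- $\sigma_j(s)=\sigma(s-6j)$ and $\nu_j(s)=\nu(s-6j)$, where $\sigma,\nu$ are smooth with values in $[0,1]$. The function $\sigma$ is supported in $[1,6]$ and equals one on $[2,5]$. The function $\nu\not\equiv0$ is supported in $[0,1]$.
- The smooth cutoff $\chi$ has values in $[0,1]$, equals one on $[0,1]$ and vanishes on $[2,\infty)$.
- $\xi\in\mathbb R^2$ is a clock, $\xi_0=(1,0)$ and $\xi^\perp=(-\xi_2,\xi_1)$. The bounded smooth functions $\alpha_j(\xi),\beta_j(\xi)$ equal the coefficients of the $j$-th compensator at time $\arg\xi$ whenever $|\xi|\ge1/2$.

The controller is

$$\begin{aligned}
u&=\textstyle\sum_j\sigma_j(s)\big[H_j(\hat\theta)\hat\zeta+K_j(\hat\theta)\omega+\beta_j(\xi)w+\kappa_j\varepsilon\big],\\
\dot{\hat\zeta}&=-\hat\zeta+\textstyle\sum_j\sigma_j(s)\big[\chi(|\hat\zeta|/j)(F_j(\hat\theta)+I)\hat\zeta+G_j(\hat\theta)\omega\big],\\
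\dot w&=\Lambda w+\textstyle\sum_j\sigma_j(s)\big[(\mu_j-1)\Lambda w+\alpha_j(\xi)\varepsilon\big],\\
\dot\xi&=\textstyle\sum_j\big[\nu_j(s)(\xi_0-\xi)+\sigma_j(s)\xi^\perp\big],\\
\dot{\hat\theta}&=\Phi(s,\hat\theta),\qquad\dot s=\gamma(s)\psi(s,\hat\theta,\varepsilon).
\end{aligned}\tag{2.4}$$

The smooth functions $\Phi,\gamma,\psi$ are constructed in the Appendix. The field $\Phi$ pulls $\hat\theta$ toward the nonsmooth path $h(s)$. The variable $s$ advances, at speed at most $|\varepsilon|^d$, only when the error is large compared with the lag $|\hat\theta-h(s)|$. Near a point with $h(s^*)=\theta$ this speed is $O(s^*-s)$, so a sufficiently late stage cannot pass the true parameter.

**Theorem 2.** *Under Assumptions 1 and 2, global tracking on $\Theta$ is provided by:*

1) *a $C^\infty$ time-invariant controller of order $d+m+4$;*
2) *a $C^\infty$ periodic controller of order $d+m+2$;*
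3) *a $C^\infty$ time-invariant controller of order $d+m+1+\ell$, if a constant list of order $\ell$ exists.*

**Remark 1.** The Lipschitz condition in Theorem 1 cannot be weakened to continuity. Substituting $h(s)$ for $\hat\theta$ in (2.4) gives a continuous controller of order $m+4$, whatever $d$ is. All its solutions are bounded and have $\varepsilon\to0$. The proof of Theorem 2 applies with $D=0$ and $E=2\delta$.

Theorem 2 gives no convergence rate. A rate can be obtained by probing.

**Assumption 4.** *The realizations (2.1) are minimal and smooth in $\theta$. Each $\theta_i$ is an entry, in a known position, of a Markov parameter $C_\theta A_\theta^{l_i}B_\theta$ with known $l_i$.*

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $\tilde\theta=\hat\theta-\theta$.*

1) *For every $\lambda>0$ there is a regular time-varying controller of order $d+m+2$ that tracks globally, with $\tilde\theta=O(e^{-\lambda t})$ and $\varepsilon\to0$ exponentially. The order is $d+m+1$ if a static stabilizing gain $\kappa(\theta)$ can be chosen smooth in $\theta$.*
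2) *If all $A_\theta$ are Hurwitz, a regular time-varying controller of order $d+m$ tracks globally, with $\tilde\theta\to0$.*

In the first part, the rate for $\varepsilon$ depends on the plant. The multiplicative constants also depend on the reference and the initial state.

### 2.1. State feedback control case

Let $y=x\in\mathbb R^n$ and $y_{ref}=x_{ref}$, with scalar $u,r$ and controllable $(A_{ref},B_{ref})$. The plants that satisfy Erzberger's conditions are

$$B=B_{ref}/k_r,\qquad A=A_{ref}-Bk_x,\qquad\theta=(k_x,k_r),\quad k_r\ne0.\tag{2.1.1}$$

Here $d=n+1$, $m=0$, $x^*=x_{ref}$, and

$$W_\theta=k_r+k_x(pI-A_{ref})^{-1}B_{ref}.$$

Assumptions 1–3 follow from $C=I$, $B\ne0$ and controllability. The gain $k_x$ is a smooth static stabilizer, and the rational gains form a constant list of order zero.

Choose an index $i$ with $e_i^TB_{ref}\ne0$. The identity

$$e_i^T(pI-A)^{-1}B\;W_\theta=e_i^T(pI-A_{ref})^{-1}B_{ref}$$

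shows that the numbers $e_i^TA^lB$, $0\le l\le n$, and the first $n+1$ Laurent coefficients of $W_\theta$ at infinity determine each other smoothly. The latter are linear coordinates for $\theta$. So Assumption 4 holds after a change of coordinates.

**Proposition 2.** *A regular controller that tracks on a nonempty open set of plants (2.1.1) has order at least $n+1$. With unknown sign of $k_r$, order $n+2$ suffices for global tracking by a smooth time-invariant controller, and also for exponential convergence by a time-varying one. With known sign, the minimal order is exactly $n+1$.*

The first two claims are Theorems 1–3. The last holds because the classical Lyapunov-based law [2, 3] has order $n+1$. That law is therefore of minimal order.

### 2.2. Output feedback control case

Consider the plants (1.1) in observable realizations. Let (1.2) be a minimal realization of a nonzero scalar transfer function $W_{ref}$ of relative degree at least $\rho$.

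Write $R=QZ+R_0$ with $\deg R_0<m$. Let $(F,G_0,e_1^T)$ be the observer-form realization of $R_0/Z$, which is absent when $m=0$. The plant takes the form

$$Q(p)y+\eta_1=bu,\qquad\dot\eta=F\eta+G_0y.\tag{2.2.1}$$

It is observable and stabilizable. Assumption 2 holds with $d=n+m+1$ and

$$\dot\zeta=F\zeta+G_0y_{ref},\qquad u^*=b^{-1}\big(Q(p)y_{ref}+\zeta_1\big),\qquad W_\theta=\frac{R}{bZ}W_{ref},\tag{2.2.2}$$

since $Q(p)y_{ref}$ is linear in $\omega$.

Every nonempty open set of plants contains a point at which $Z$ is coprime to $R$ and to the numerator of $W_{ref}$. Assumption 3 holds at such a point:

- The determinant in a) is $\pm bZ(p)$.
- A vanishing variation of $R/(bZ)$ gives $bZ\,\delta R=R\,\delta(bZ)$. Coprimeness and $\deg\delta R<n$ force both variations to vanish, which is b).
- The cascade of (1.2) and $(F,G_0)$ is controllable, because both parts are controllable and no zero of $W_{ref}$ is an eigenvalue of $F$. The observer form gives the rest of c).

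A constant list of order $\rho-1$ is formed by

$$u=-k\,\frac{(p+1)^{\rho-1}}{(1+p/\mu)^{\rho-1}}\,y,\qquad k\in\mathbb Z,\quad\mu\in\mathbb N.\tag{2.2.3}$$

Indeed, as $kb\to+\infty$, one root of $R+kbZ(p+1)^{\rho-1}$ tends to $-\infty$ and the others tend to the roots of $Z(p+1)^{\rho-1}$. Fix $k$ making this polynomial Hurwitz. As $\mu\to\infty$, $n$ closed-loop roots tend to its roots, and the other $\rho-1$ equal $-\mu(1+o(1))$.

Finally, consider the map from coprime plants to $(CA^lB)_{\rho-1\le l\le2n-1}\in\mathbb R^d$. A difference of two transfer functions $bZ/R$, or a variation of one, has a denominator of degree $2n$. It therefore vanishes if its first $2n$ Markov parameters do. So the map is an injective local diffeomorphism, and Assumption 4 holds in these coordinates.

**Theorem 4.** *For the plants (1.1), with unknown sign of $b$:*

1) *every regular controller that tracks on a nonempty open set has order at least $n+2m+1$;*
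2) *a $C^\infty$ time-invariant controller of order $n+2m+1+\min\{\rho,4\}$ tracks globally on all of them;*
3) *on the coprime plants, a regular time-varying controller of order $n+2m+3$ tracks globally with exponential convergence of $\varepsilon$ and $\tilde\theta$, and one state fewer suffices if $\rho=1$;*
4) *on the stable coprime plants the minimal order of a regular controller is exactly $n+2m+1$, and on all coprime plants with $\rho=1$ it is exactly $3n-1$. Both values are attained with global tracking.*

The additional claims for $\rho=1$ in parts 3 and 4 are proved in the Appendix. Everything else follows from Theorems 1–3.

**Corollary.** *Let $P_0$ be the transfer function of a stable plant (1.1), and let $\delta>0$. No regular controller of finite order tracks on all plants $P_0(1+\Delta)$ with stable proper rational $\Delta$ and $\|\Delta\|_\infty<\delta$.*

Indeed, multiply $R$ and $Z$ by $(p+1)^k$. All plants with nearby coefficients have the stated form, so $N\ge n+2m+1+3k$ for every $k$.

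## 3. Numerical comparison

The output feedback scheme of [1] has $(9n^2+25n)/2-1$ states, if its symmetric matrix filter is stored without repetition and explicit functions of time are not counted. The table compares orders only, and no simulations are reported. Its first row corresponds to the example plant $2/(p^2-2p-4)$ of [1].

| $(n,m)$ | Lower bound | Smooth time-invariant | Exponential, time-varying | Tuning functions [6] | Law of [1] |
|---|---|---|---|---|---|
| (2, 0) | 3 | 5 | 5 | 8 | 42 |
| (5, 0) | 6 | 10 | 8 | 17 | 174 |
| (5, 4) | 14 | 15 | 15 | 21 | 174 |
| (10, 0) | 11 | 15 | 13 | 32 | 574 |

## 4. Conclusion

For disturbance-free minimum-phase SISO plants, a regular adaptive controller needs one state for each unknown coefficient and one more for each zero. At most four further states suffice for a smooth time-invariant design.

For families containing unstable plants with $\rho\ge2$, a gap of two states remains between the bounds for regular controllers. For smooth time-invariant controllers the gap is $\min\{\rho,4\}$.

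The constructions establish existence and are not practical designs. The search (2.4) may have very large transients, and the probing estimators amplify measurement noise without bound as their windows shrink. The minimal order under prescribed transient or noise requirements is left open.

## Appendix

Put $\tilde x=x-x^*$, with $\zeta(0)=0$. Then

$$\dot{\tilde x}=A_\theta\tilde x+B_\theta(u-u^*),\qquad\varepsilon=C_\theta\tilde x.\tag{A1}$$

The letter $C$ denotes constants that may change from line to line.

**Proof of Theorem 1.**

*Step 1: test signals.* By Assumption 3c there are smooth references $r_1,\dots,r_m$, supported in $(0,1)$, that steer $(x_{ref},\zeta)$ from zero to $(0,e_i)$ when $\theta=\theta_0$. For other $\theta$ they steer it to $(0,M(\theta)e_i)$, where $M$ is smooth and $M(\theta_0)=I$.

Let $r_0$ be a smooth reference whose $i$-th component is nonzero and supported in $(2i-1,2i)$. Put $T=2\dim r+1$. The ideal input produced by $r_0$ from the state $(0,M(\theta)v)$ is

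$$U(\tau;\theta,v)=H(\theta)e^{F(\theta)\tau}M(\theta)v+(W_\theta r_0)(\tau),\qquad0\le\tau\le T.$$

Its $d+m$ partial derivatives $\varphi_i(\tau)$ at $(\theta_0,0)$ are linearly independent. To see this, suppose $He^{F\tau}\delta v+(\delta W\,r_0)(\tau)=0$ on $[0,T]$. On $[0,1]$ the second term vanishes, so $\delta v=0$ by observability. The response of $\delta W$ to the first component of $r_0$ then vanishes on $[0,3]$. It is analytic for $\tau>2$, so it vanishes identically, and the Laplace transform shows that the first column of $\delta W$ is zero. The other columns follow in turn. By Assumption 3b, $\delta\theta=0$.

Define $\Psi_i(\theta,v)=\int_0^T\varphi_i^TU\,d\tau$. The Jacobian of $\Psi$ at $(\theta_0,0)$ is a nonsingular Gram matrix. Hence on a small cube $Q_\theta\times Q_v$ about this point,

$$|(\theta,v)-(\theta',v')|\le C|\Psi(\theta,v)-\Psi(\theta',v')|.\tag{A2}$$

*Step 2: random experiments.* Fix times $t_k\ge1$ whose gaps exceed $T+1$ and tend to infinity. An experiment is a sequence $(\theta,v_1,v_2,\dots)$, drawn independently and uniformly from $Q_\theta$ and $Q_v$. Its reference is

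$$r(t)=\sum_k\Big[\sum_iv_{k,i}\,r_i(t-t_k+1)+r_0(t-t_k)\Big].$$

For each experiment fix a solution as in Definition 2. Since (1.2) and (2.2) are stable, uniformly on $[0,T]$,

$$\omega(t_k+\cdot)\to\omega_0,\qquad u^*(t_k+\cdot)-U(\cdot\,;\theta,v_k)\to0,$$

where $\omega_0$ is the same for all experiments.

The input $u$ is ultimately bounded by regularity, and $\tilde x$ is bounded by detectability. So every subsequence of the shifts of $(\tilde x,u-u^*)$ by $t_k$ has a further subsequence that converges, locally uniformly in the first component and weak-* in the second. The limit is a bounded solution of (A1) on $\mathbb R$ with zero output.

The Fourier transform of this limit, a tempered distribution, is annihilated by the matrix of Assumption 3a. That matrix has a rational left inverse without poles on the imaginary axis, so the limit is zero. Consequently the vectors $I_k=\big(\int_0^T\varphi_i^Tu(t_k+\tau)\,d\tau\big)_i$ satisfy

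$$I_k-\Psi(\theta,v_k)\to0.\tag{A3}$$

*Step 3: counting.* Outer probability $\mathbb P^*$ is used, so the choice of solutions need not be measurable. For compact $\mathcal K\subset O$, let $\mathcal E$ be the set of experiments with $z\in\mathcal K$ on all sufficiently late windows $[t_l,t_l+T]$. Since $O$ is exhausted by countably many compact sets, $\mathcal K$ can be chosen with $\mathbb P^*(\mathcal E)>0$.

For $0<\delta<1$, let $\mathcal E_k$ consist of the experiments such that, on every window with $l\ge k$,

$$z\in\mathcal K,\quad|\varepsilon|\le\delta,\quad|\omega-\omega_0(\cdot-t_l)|\le\delta,\quad|I_l-\Psi(\theta,v_l)|\le\delta.$$

These sets increase to $\mathcal E$. Outer probability is continuous from below, so $\mathbb P^*(\mathcal E_k)\ge\mathbb P^*(\mathcal E)/2$ for large $k$.

Take two experiments in $\mathcal E_k$ whose states $z(t_k)$ differ by at most $\delta$. Their signals $(y,\omega)$ differ by at most $C\delta$ on the $k$-th window. By regularity and Gronwall's inequality, so do their inputs, with $C$ independent of $\delta$ and of large $k$. By (A2), their pairs $(\theta,v_k)$ differ by at most $C\delta$.

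Cover $\mathcal K$ by $C\delta^{-N}$ sets of diameter $\delta$. The pair $(\theta,v_k)$ is uniform on a fixed cube in $\mathbb R^{d+m}$, so

$$\mathbb P^*(\mathcal E)/2\le C\delta^{\,d+m-N}.$$

Letting $\delta\to0$ gives $N\ge d+m$. ∎

**Proof of Proposition 1.** First let $(A,B,C)$ be minimal of order $n$. Put $\tau=\pi/n$ and $t_i=(2i-1)\tau$, $i=1,\dots,n$. There are smooth $\alpha_0,\beta_0$, supported inside the intervals $(t_i-\tau,t_i)$ and $(t_i,t_i+\tau)$ respectively, with

$$\int_{t_i-\tau}^{t_i}\alpha_0Ce^{At}dt=e_i^T,\qquad\int_{t_i}^{t_i+\tau}e^{-At}B\beta_0\,dt=-e_i.$$

They are obtained by inverting Gramians weighted with fixed bump functions, so they are smooth in $(A,B,C)$. Take $\Lambda=-1$, $\kappa=0$, $\alpha=e^{\mu(t_i-t)}\alpha_0$ and $\beta=e^{\mu(t-t_i)}\beta_0$, and extend periodically.

Let $\bar x=e^{-At}x$ and $\epsilon=e^{-\mu\tau}$. Over $[t_i-\tau,t_i+\tau]$ the closed loop maps

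$$(\bar x_i,w)\mapsto\big(-\epsilon w,\ \epsilon(\bar x_i+\epsilon w)\big)$$

and preserves the other coordinates. The composition of these $n$ maps vanishes at $\epsilon=0$. Hence the monodromy matrix has norm at most $C_n\epsilon(1+\|e^{2\pi A}\|)$. This is below one for large $\mu$, which can be chosen either integer or smooth in $\theta$.

For a stabilizable and detectable plant, apply this to the minimal part. The other blocks of the Kalman decomposition are stable and enter in cascade. Exponential stability survives uniformly small changes of $\alpha,\beta$. Thus integer $\mu$ and trigonometric polynomials with rational coefficients give a list. ∎

**Proof of Theorem 2.** Part 1 is proved for (2.4) with the list of Proposition 1. For part 2, replace $\xi$ by $(\cos t,\sin t)$. For part 3, delete $\xi$. The argument is otherwise the same.

*Step 1: the functions $\Phi,\psi,\gamma$.* Put $D=|\hat\theta-h(s)|$. Cover $\{D>0\}$ by countably many open balls $U_i$, $i\ge1$, with closures in this set, such that $|h(s)-h_i|\le D/4$ on $U_i$. Here $h_i$ is the value of $h$ at the center.

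Choose smooth $\varphi_i\ge0$, positive exactly on $U_i$. Scale them so that $\varphi_i\le2^{-i}D$ and the series

$$\varphi=\sum_i\varphi_i,\qquad\Phi=\sum_i\varphi_i\,(h_i-\hat\theta)$$

converge with all derivatives. Then $\varphi>0$ where $D>0$, and $|\Phi|\le2D^2$.

Suppose $|h(s)-q|\le|\hat\theta-q|/2$ for some point $q$. Then $D\le\frac32|\hat\theta-q|$, so $|h_i-q|\le\frac78|\hat\theta-q|$ whenever $\varphi_i>0$. Therefore

$$|h(s)-q|\le\tfrac12|\hat\theta-q|\ \Longrightarrow\ (\hat\theta-q)^T\Phi\le-\tfrac18\varphi\,|\hat\theta-q|^2.\tag{A4}$$

A similar series gives a smooth $\psi_0$, $0\le\psi_0\le\min\{1,|\varepsilon|^d\}$, positive exactly where $|\varepsilon|^2>\min\{D,1\}$. Put $\psi=1-\chi(|\varepsilon|)(1-\psi_0)$. Then

$$0\le\psi\le\min\{1,|\varepsilon|^d\},\qquad\psi>0\iff|\varepsilon|^2>\min\{D,1\},\qquad\psi=1\ \text{ if }|\varepsilon|\ge2.\tag{A5}$$

Let $M_j\ge j$ bound $|h|$ on $(-\infty,6j+6]$, as well as $F_i,G_i,H_i,K_i,\alpha_i,\beta_i,\kappa_i$ for $i\le j$. By (A4) and compactness, there is a time $\tau_j$ within which $\hat\theta$ passes from $\mathcal B(0,2M_j)$ into $\mathcal B(q_j,a_j)$, provided $s$ stays in $[6j+2,6j+4]$.

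Choose $\gamma$ smooth and nonincreasing, equal to one for $s\le8$ and to a constant $\gamma_j>0$ on $[6j+\frac52,6j+8]$. The constants are fixed recursively so that

$$\frac1{2\gamma_j}\ge\tau_j+jT_j,\qquad T_j=M_j^2\Big(1+\int_0^{6j+2}\frac{ds}{\gamma(s)}\Big).\tag{A6}$$

*Step 2: a priori bounds.* Fix a plant, a reference and an initial state. Constants may depend on them, but not on $j$.

The clock satisfies $|\xi|\le\max\{1,|\xi(0)|\}$. While $s\le6j+6$, (A4) with $q=0$ gives $|\hat\theta|\le\max\{|\hat\theta(0)|,2M_j\}$, and the cutoff gives $|\hat\zeta|\le CM_j$. So the first two terms of $u$ are bounded by $CM_j^2$.

Choose $L$ with $A_\theta-LC_\theta$ Hurwitz and rewrite (A1) as

$$\dot{\tilde x}=(A_\theta-LC_\theta)\tilde x+L\varepsilon+B_\theta(u-u^*).$$

In Lyapunov norms for $A_\theta-LC_\theta$ and $\Lambda$, put $V=|\tilde x|+C'M_j|w|$ with $C'$ large. For some $c>0$,

$$\dot V\le-cV+CM_j^2(1+|\varepsilon|),\qquad|\varepsilon|\le2+C\psi V.$$

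Since $\int\psi\,dt=\int ds/\gamma$, Gronwall's inequality gives

$$|\tilde x|+|w|\le e^{CT_j}\quad\text{while }s\le6j+2.\tag{A7}$$

As $0\le\dot s\le1$, the solution exists for all time.

*Step 3: bounded $s$ implies tracking.* Suppose $s\to s_\infty<\infty$. All states are bounded by Step 2. Apply (A4) with $q=h(s_\infty)$. Since $h(s)\to q$ and $\varphi$ is bounded below on compact subsets of $\{D>0\}$, it follows that $\hat\theta\to q$.

Along the solution, $\psi$ is integrable and uniformly continuous, so it tends to zero. Every limit point $\bar\varepsilon$ of $\varepsilon$ thus satisfies $\psi(s_\infty,q,\bar\varepsilon)=0$. At this point $D=0$, so (A5) gives $\bar\varepsilon=0$.

It remains to exclude $s\to\infty$, which is assumed from now on.

*Step 4: a good stage.* Fix a compensator from the list that stabilizes the plant. Choose a closed ball $\mathcal B_0\subset\Theta$ about $\theta$ on which the matrices $F(\hat\theta)$ have a common quadratic Lyapunov function. This function also serves for $\chi F(\hat\theta)-(1-\chi)I$.

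Consider a stage that uses this compensator and has $\mathcal B(q_j,2a_j)\subset\mathcal B_0$. While $\sigma_j=1$ and $\hat\theta\in\mathcal B(q_j,2a_j)$,

$$|\hat\zeta(t)|\le Ce^{-c(t-t')}|\hat\zeta(t')|+\bar\zeta/2,\tag{A8}$$

with $\bar\zeta>0$ independent of the stage.

Suppose in addition that $|\hat\zeta|\le\bar\zeta\le j$ and $|\xi|\ge1/2$. Then $X=(\tilde x,w,\hat\zeta-\zeta)$ obeys the cascade of $F(\theta)$ and the stabilized loop, with an input bounded by $C|\tilde\theta|$. Therefore

$$|X(t)|\le C_0e^{-\lambda(t-t')}|X(t')|+C_0\int_{t'}^te^{-\lambda(t-\tau)}|\tilde\theta(\tau)|\,d\tau.\tag{A9}$$

The constants $C_0\ge1$ and $\lambda>0$ do not depend on $j,q_j,a_j$ or the clock phase. Put

$$C_1=1+3C_0/\lambda,\qquad C_2=(1+\|C_\theta\|)\,C_0(C_1+2/\lambda).$$

Choose a rational $a>0$ so small that $\mathcal B(\theta,3a)\subset\mathcal B_0$ and

$$(3+2c_d)a\le\min\Big\{1,\frac1{8C_2^2},\frac\lambda8\Big\},\qquad(8C_2c_da)^d\le\frac\lambda4.\tag{A10}$$

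Choose a rational $q$ with $|q-\theta|\le a$. Take a large $j$ whose triple consists of $q$, $a$ and the fixed compensator.

While $s$ crosses $[6j,6j+1]$, the distance $|\xi-\xi_0|$ is multiplied by at most $\exp(-\gamma_{j-1}^{-1}\int\nu)$, which tends to zero as $j\to\infty$. So $|\xi|\ge1/2$ for the rest of the stage. Once $s\ge6j+2$ the stabilizer is active, and (A7) persists, with a larger $C$, while $s\le6j+5$. The following events then occur in turn.

1) Within time $\tau_j$, $\hat\theta$ enters $\mathcal B(q,a)$. By (A4) it stays in $\mathcal B(q,2a)$ while $s\le6j+5$, so $|\tilde\theta|\le3a$.
2) Within a further time $CT_j$, (A8) gives $|\hat\zeta|\le\bar\zeta$.
3) Within a further time $CT_j$, (A9) gives $|X|\le C_1a$.

Here $C$ may depend on $a$ but not on $j$. By (A6), for large $j$ all this happens before the time $t_1$ at which $s=6j+3$.

*Step 5: the stage is never left.* There is $s^*\in[6j+4,6j+5]$ with $h(s^*)=\theta$. For $6j+3\le s\le s^*$ put

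$$\delta=c_da(s^*-s)^{1/d},\qquad E=|\tilde\theta|+\delta.$$

By the Lemma, $|h(s)-\theta|\le\delta$. Hence

$$D\le E\le D+2\delta,\qquad E\le(3+2c_d)a,\qquad E(t_1)\ge a.$$

Let $[t_1,t_2)$ be the maximal interval on which $s<s^*$ and $|\varepsilon|<2C_2E$. It is nonempty by Step 4.

Wherever $\psi>0$ on this interval, (A5) and (A10) give $D<|\varepsilon|^2\le E/2$. Then $E\le4\delta$ and $|\varepsilon|\le8C_2\delta$. So throughout the interval

$$\dot s\le(8C_2c_da)^d(s^*-s)\le\frac\lambda4(s^*-s).\tag{A11}$$

Also $|\dot{\hat\theta}|\le2E^2\le\lambda E/4$. Together these give $\dot E\ge-\lambda E/2$, that is,

$$E(\tau)\le e^{\lambda(t-\tau)/2}E(t)\qquad\text{for }t_1\le\tau\le t.$$

Substituting into (A9) with $t'=t_1$ gives $|\varepsilon|\le C_2E$. By (A11), $s^*-s$ cannot vanish in finite time. So both strict inequalities would still hold at a finite $t_2$, and hence $t_2=\infty$. This contradicts $s\to\infty$. ∎

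**Proof of Theorem 3.**

*Probing.* Let $\theta_i$ be an entry of $C_\theta A_\theta^lB_\theta$, and let $y^{[i]}$ be the corresponding output. A probe on $[t_0,t_0+\Delta]$, $\Delta\le1$, sets $u$ to zero on the first half and to the corresponding unit vector on the second half.

For $J>l$, the functions $1,\tau,\dots,\tau^{J-1}$ and $(\tau-\frac12)_+^{k+1}/(k+1)!$, $0\le k\le l$, are linearly independent on $[0,1]$. Choose a continuous weight $\varphi$ with inner product one with the last of them and zero with the others. Expanding the free and forced responses in powers of $\Delta$ gives

$$\int_{t_0}^{t_0+\Delta}\varphi\Big(\frac{t-t_0}\Delta\Big)y^{[i]}dt=\Delta^{l+2}\Big[\theta_i+O\Big(\|\varphi\|_\infty\big(\Delta+\Delta^{J-l-1}|x(t_0)|\big)\Big)\Big].\tag{A12}$$

The implied constant depends on the plant but not on $J$.

Below, $\chi_k(\hat\theta)\in[0,1]$ are smooth cutoffs compactly supported in $\Theta$. On each compact subset of $\Theta$ they equal one for all large $k$.

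*Part 1.* Epoch $k\ge0$ is $[3\cdot2^k,6\cdot2^k)$ and treats the index $i\equiv k\pmod d$. Before epoch zero, $u=0$ and $\dot z=0$. Fix $a>\max\{1,6\cdot2^d\lambda\}$, and put $\Delta_k=e^{-a2^k}$ and $\bar l=\max_il_i$.

Let $J_k>\bar l$ be nondecreasing and tend to infinity so slowly that the corresponding weights satisfy $\|\varphi\|_\infty=O(k)$. With the smooth stabilizer of Proposition 1 and all coefficients evaluated at $\hat\theta$, use

$$\dot{\hat\zeta}=\chi_k(F\hat\zeta+G\omega),\qquad\dot w=\chi_k(-\mu w+\alpha\varepsilon),\qquad u=\chi_k(H\hat\zeta+K\omega+\beta w),$$

except that probes override $u$. Choose $\chi_k$ so that these coefficients are at most $\sqrt{J_k}$ on its support. With a static stabilizer, delete $w$ and replace $\beta w$ by $\kappa\varepsilon$.

The remaining states are $\hat\theta$ and a scalar $v$. They are constant except as follows.

1) In the first third of the epoch, $\dot v=-a(\bar l+4)v$.
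2) The second third starts with a probe of length $\Delta_k$, during which $\dot v=\Delta_k\varphi\,y^{[i]}$. In the rest of this third, $v$ grows at a constant exponential rate by the total factor $\Delta_k^{-l_i-3}$.
3) In the last third, $\dot{\hat\theta}_i=a(v-\hat\theta_i)$.

All gains in these three phases are bounded uniformly in $k$. So the controller is regular on $\{\hat\theta\in\Theta\}$.

Up to the end of epoch $k$, the state $(x,\hat\zeta,w)$ obeys a linear equation with coefficients and input of size $O(\sqrt{J_k})$. Thus $|x|\le C\exp(C\sqrt{J_k}\,2^k)$, and $\Delta_k^{J_k-l_i-1}|x|\le\Delta_k$ for large $k$. By (A12), the value $v_k$ of $v$ after phase 2 satisfies

$$v_k=\theta_i+O(\Delta_k|v_{k-1}|)+O(k\Delta_k).$$

Hence $v_k$ is bounded and $v_k-\theta_i=O(k\Delta_k)$. Phase 3 reduces $\hat\theta_i-v_k$ monotonically by the factor $\Delta_k$. So during epoch $k$,

$$|\tilde\theta|=O(k\Delta_{k-d})=O(e^{-\lambda t}).$$

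For large $t$, the error $X=(\tilde x,w,\hat\zeta-\zeta)$ obeys an exponentially stable linear system with a perturbation bounded by

$$C\big(|\tilde\theta|+\mathbf 1_{\rm probe}\big)(1+|X|).$$

The first bracket remains integrable after multiplication by $e^{\lambda't}$ for small $\lambda'>0$. Gronwall's inequality gives exponential convergence of $X$, and all states are bounded.

*Part 2.* On $[k,k+1)$ put

$$i\equiv k\ (\mathrm{mod}\ d),\qquad\Delta_k=1/\ln(k+8),\qquad S_k=\Delta_k^{-1/2},\qquad\epsilon_k=\Delta_k^{l_i+2}.$$

Probe on $[k,k+\Delta_k]$ with $J=l_i+2$, and let $\dot{\hat\theta}_i=\varphi\,y^{[i]}$ there. In the rest of the interval, let $\hat\theta_i$ decay at a constant exponential rate by the factor $1-\epsilon_k$. The other components are constant. The filter $\hat\zeta$ is as in Part 1, and outside the probes

$$u=\operatorname{sat}_{S_k}\big(\chi_k(H\hat\zeta+K\omega)\big),\tag{A13}$$

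where $\operatorname{sat}_S$ is the projection onto the ball of radius $S$. This controller is regular on $\{\hat\theta\in\Theta\}$ and has order $d+m$.

Since the plant is stable,

$$|x|\le CS_k\quad\text{on }[k,k+1].\tag{A14}$$

By (A12),

$$\tilde\theta_i(k+1)=(1-\epsilon_k)\tilde\theta_i(k)+\epsilon_k\,O(\Delta_k^{1/2}).$$

The sum of $\epsilon_k$ over each residue class diverges, so $\tilde\theta(k)\to0$. The variation of $\hat\theta$ within $[k,k+1]$ is $O(\Delta_k^{1/2})$, so $\tilde\theta(t)\to0$.

It follows that $\hat\zeta-\zeta\to0$ and that the saturation is eventually inactive. Then $u-u^*$ tends to zero outside the probes and is bounded on them, while their lengths tend to zero. By (A1), $\tilde x\to0$. ∎

**Proof of Theorem 4 for $\rho=1$.** Here $Q=p+q_0$. With $\tilde\eta=\eta-\zeta$,

$$\dot\varepsilon=b(u-u^*)-q_0\varepsilon-\tilde\eta_1,\qquad\dot{\tilde\eta}=F\tilde\eta+G_0\varepsilon.$$

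Let $\Gamma(\theta)\ge1$ be a smooth upper bound for the $L_\infty$ gain from $\varepsilon$ to $q_0\varepsilon+\tilde\eta_1$. Then

$$|\dot\varepsilon-bu|\le\Gamma\sup_{\tau\le t}|\varepsilon(\tau)|+C.\tag{A15}$$

By the small-gain theorem, $\kappa(\theta)=-8\Gamma(\theta)/b$ is a smooth static stabilizer. With Theorem 3, this completes part 3.

For part 4, use the controller from Part 2 of the preceding proof. Outside the probes, add to (A13) the terms

$$\chi_k(\hat\theta)\kappa(\hat\theta)\varepsilon+\big(1-\chi(|\varepsilon|/S_k)\big)\,\varepsilon^3\cos\ln|\varepsilon|,$$

with $\chi_k$ chosen so that $|\chi_k\kappa|\le S_k$. No state is added. The cubic term vanishes on any compact set for large $k$, so the controller is regular.

Call $L>0$ a *barrier* if $\cos\ln L=-\operatorname{sign}b$. Barriers form a geometric progression, and $b\cos\ln|\varepsilon|\le-|b|/2$ for $L/2\le|\varepsilon|\le L$. Suppose that $\sup_{\tau\le t}|\varepsilon|\le L$, $|\varepsilon(t)|\ge L/2$ and $L\ge4S_k$. Outside the probes, (A15) gives

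$$\frac{d|\varepsilon|}{dt}\le-\frac{|b|L^3}{16}+|b|S_k(1+L)+\Gamma L+C\le-L,\tag{A16}$$

once $L$ exceeds a constant independent of $k$. In particular, there is no finite escape.

During a probe, $|\varepsilon|$ grows by at most $\Delta_k(|b|+\Gamma L+C)$. This is below $L/2$ for all large $k$, uniformly in $L\ge1$. The rest of the unit interval is longer than $1/2$. Hence the property

$$\sup_{\tau\le k}|\varepsilon(\tau)|\le L,\qquad|\varepsilon(k)|\le L/2\tag{A17}$$

passes from $k$ to $k+1$. It is also preserved when $L$ is increased. Starting from a large $k$ and taking at each step the least barrier above $\max\{C,4S_k\}$ gives $|\varepsilon|\le CS_k$. Since $F$ is Hurwitz, (A14) follows. As before, $\tilde\theta\to0$ and $\hat\zeta-\zeta\to0$.

For large $t$, the term (A13) is now bounded and $b\chi_k\kappa(\hat\theta)\le-6\Gamma$. The cubic term does not increase $|\varepsilon|$ in the band $L/2\le|\varepsilon|\le L$. So (A16) can be replaced by

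$$\frac{d|\varepsilon|}{dt}\le-3\Gamma L+\Gamma L+C\le-L$$

for every large barrier, regardless of $S_k$. Then (A17) holds with one fixed $L$ for all large $k$. Thus $\tilde x$ is bounded and the cubic term eventually vanishes. What remains is

$$\dot{\tilde x}=(A_\theta+B_\theta\kappa(\theta)C_\theta)\tilde x+o(1)+O(\mathbf 1_{\rm probe}),$$

so $\tilde x\to0$. The order is $d+m=3n-1$, which equals the lower bound. ∎
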